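# Sharp Trade-offs Between Accuracy, Sensitivity, and the Number of Convex Programs in Amortized Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-convex parametric problem can be amortized by learning $k$ convex programs and keeping the best of their minimizers. In this study, the minimax accuracy of such methods is determined when each minimizer is $L$-Lipschitz in the parameter. Let $n$ and $m$ be the dimensions of the parameter and the optimization variable, and let $d=\min(n,m)$. For normalized Lipschitz objectives and $k\le d$, the optimal probability of missing the global minimum by more than $\epsilon$ is $(\Theta(d/(L\epsilon)))^k$. For $k\le n$ and unrestricted $m$, the optimal $p$-norm of the error has order $(n/L)^{\min\{1,\,k/(p+1)\}}$, multiplied by $\log^{1/p}(L/n)$ exactly when $k=p+1$. A second convex program therefore nearly squares the mean error, and three programs attain the best order available to any fixed number of programs, in every dimension. Independently sampled programs attain only the exponent $k/(k+p)$. The upper bounds are realized by parameterized convex minorant networks whose branches take turns in refining the solution. The lower bounds follow from a quantitative form of the Lebesgue covering theorem and do not depend on the architecture.

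## I. Introduction

Amortized optimization moves most of the cost of solving a family of problems into an offline learning stage [1]. One way to do this is to learn a surrogate objective that a convex solver can minimize. Parameterized log-sum-exp (PLSE) networks serve this purpose for objectives that are convex in the optimization variable [2]. For non-convex objectives, Kim and Kim introduced the *parameterized convex minorant* (PCM) method and its realization, the extended PLSE (EPLSE) network [3]. A global minimizer of their approximator is found by one convex program. They proved universal approximation under the assumption that the minimizer set admits continuous approximate selections, and their theorem gives no rate.

Later methods use several branches. Wang, Patrinos, and Bemporad learn a surrogate that is minimized by $k$ convex programs in parallel [4]. Sharony et al. predict $k$ initial solutions with a winner-takes-all loss [5], following multiple choice learning [6], and observe that jointly trained outputs outperform ensembles. These studies demonstrate the value of additional branches experimentally. They leave open how much accuracy $k$ convex programs can provide.

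The answer depends on how sensitive each program is allowed to be. When the global minimizer jumps between two valleys, a continuous branch that follows it must cross the ridge between them. The crossing can be confined to a small set of parameters only by making the branch steep. The Lipschitz constant $L$ of the minimizer, called its *sensitivity*, is therefore treated here as a resource. It is controlled by the conditioning of the convex program, and it bounds the derivative with respect to the parameter that a differentiable optimization layer propagates [7].

Several neighboring results are known. Dimension theory shows that $n+1$ families of small separated sets are necessary and sufficient to cover an $n$-dimensional domain [8], [9]. Dunkelman et al. bound the achievable separation when at least $n+1$ families are available [10]. For a single Lipschitz generator, isoperimetry forces probability mass to fall between modes [11], [12]. Trade-offs between smoothness and accuracy are known for soft-max functions, where mixing alternatives meets no ridge [13], and trade-offs between memory and computation have been studied for semi-amortized optimization [14]. To the best of the author's knowledge, no rates were known for non-convex objectives with $2\le k\le n$ branches, and no minimax rate was known for the PCM method itself.

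In this study, matching upper and lower bounds are established for the following quantities.

1. **Failure probability.** For $k\le d=\min(n,m)$ and small $\epsilon$ and $\delta$, the sensitivity required for $\epsilon$-optimality with probability $1-\delta$ is $\Theta(d\,\epsilon^{-1}\delta^{-1/k})$, with absolute constants.
2. **Moments of the error.** The minimax order is determined for every number of branches and every $p$-norm. For $n\ge2$, the mean errors with one, two, and three branches have orders $\sqrt{n/L}$, $(n/L)\log(L/n)$, and $n/L$. The selection assumption of [3] does not improve these orders.
3. **The value of coordination.** For every $k\ge2$, independently sampled branches have a strictly smaller exponent.

Two new tools are used. The first is a volume inequality for $k$ Lipschitz functions. Its proof integrates a Jacobian, in the spirit of Besicovitch's inequality [15] and Gromov's proof of the isoperimetric inequality [16]. The second is a *relay construction*, in which one branch holds a good solution while the others move to better ones. Its building blocks are the random partitions of [17], [18], whose use for constructing Lipschitz maps is familiar from [19].

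Section II introduces the model. Section III presents the main results. Section IV compares coordinated and independent designs, and Section V discusses the limitations. The longer proofs are given in the appendices.

## II. Preliminaries

### A. Parametric optimization

An *instance* of dimensions $(n,m)$ consists of a compact set $X\subset\mathbb R^n$, a Borel probability measure $\mu$ on $X$, a compact convex set $U\subset\mathbb R^m$, and an objective $f:X\times U\to\mathbb R$ such that

$$
\operatorname{diam}U\le1,\qquad |f(x,u)-f(x',u')|\le\|x-x'\|+\|u-u'\|. \tag{1}
$$

Norms of vectors are Euclidean. Every Lipschitz objective takes this form after rescaling. The optimal value and the suboptimality are denoted by

$$
f^\star(x)=\min_{u\in U}f(x,u),\qquad \Delta(x,u)=f(x,u)-f^\star(x)\in[0,1].
$$

The function $f^\star$ is 1-Lipschitz. Hence, if $u_z$ minimizes $f(z,\cdot)$, then

$$
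\Delta(x,u_z)\le2\|x-z\|. \tag{2}
$$

### B. PCM approximators and sensitivity

**Definition 1 ($k$-branch PCM approximator).** For $i=1,\dots,k$, let $f_i^{\rm PCM}$ and $f_i^{\rm NN}$ be continuous on $X\times U$, let $f_i^{\rm PCM}(x,\cdot)$ be convex, and let $h_i(x)\in\arg\min_{u\in U}f_i^{\rm PCM}(x,u)$. The approximator is $\hat f=\min_i\hat f_i$, where

$$
\hat f_i(x,u)=f_i^{\rm PCM}(x,u)+\max\big(0,\ f_i^{\rm NN}(x,u)-f_i^{\rm NN}(x,h_i(x))\big). \tag{3}
$$

Its *decision* $\hat u(x)$ is a candidate $h_i(x)$ with the smallest value of $f_i^{\rm PCM}(x,h_i(x))$. Its *error* is $e(x)=\max_{u\in U}|\hat f(x,u)-f(x,u)|$.

The case $k=1$ is the approximator of [3]. A branch is an EPLSE network if $f_i^{\rm NN}$ is a neural network and $f_i^{\rm PCM}$ has the form

$$
T\log\sum_j\exp\frac{\langle a_j(x),u\rangle+b_j(x)}{T},
$$

with $T>0$, neural networks $a_j,b_j$, and $a_1\equiv0$.

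**Definition 2 (Sensitivity and regret).** Let $\mathcal H_k(L)$ be the set of $k$-tuples of $L$-Lipschitz maps $X\to U$. An approximator has *sensitivity at most $L$* if $h=(h_1,\dots,h_k)\in\mathcal H_k(L)$. The *regret* of $h$ is

$$
R_h(x)=\min_{1\le i\le k}\Delta(x,h_i(x)).
$$

Suppose that $f_i^{\rm PCM}(x,\cdot)$ is $\sigma$-strongly convex and that its gradient in $u$ is $M$-Lipschitz in $x$. Adding the optimality conditions at $x$ and $x'$ gives $\sigma\|h_i(x)-h_i(x')\|\le M\|x-x'\|$. Every lower bound on the sensitivity is therefore a lower bound on the ratio $M/\sigma$.

### C. Tools from analysis

Write $v_+=\max(0,v)$ and $\psi(v)=\min(1,v_+)$. The closed ball of radius $a$ around $x$ is $B(x,a)$, and $X_a=\{x:B(x,a)\subset X\}$. A *convex body* is a compact convex set with nonempty interior.

A set is *$\alpha$-separated* if its distinct points are at least $\alpha$ apart. Every point of a set lies within $\alpha$ of any maximal $\alpha$-separated subset. By comparison of volumes, an $\alpha$-separated subset of a ball of radius $a$ in $\mathbb R^n$ has at most $(1+2a/\alpha)^n$ points, and a maximal one has at least $(a/\alpha)^n$ points.

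Brouwer's fixed point theorem and the following facts are used.

- Lipschitz maps on a convex body $X\subset\mathbb R^n$ are differentiable almost everywhere (a.e.), and two such maps have equal derivatives a.e. on the set where they agree. If $F:X\to\mathbb R^n$ is Lipschitz, the area formula gives $\operatorname{vol}F(X)\le\int_X|\det DF|$ [20].
- A Lipschitz map from a subset of $\mathbb R^n$ to $\mathbb R^m$ extends to $\mathbb R^n$ with the same constant (Kirszbraun's theorem) [20].
- Networks with one hidden layer and a smooth nonpolynomial activation approximate every $C^1$ function, together with its gradient, uniformly on compact sets [21, Theorem 4.1].

### D. Problem formulation

The quantities to be determined are

$$
P_k(n,m,L,\epsilon)=\sup\ \inf_{h\in\mathcal H_k(L)}\mu\{R_h>\epsilon\},\qquad
E_{k,p}(n,L)=\sup\ \inf_{h\in\mathcal H_k(L)}\|R_h\|_{p},
$$

where $\|\cdot\|_p$ is the $p$-norm with respect to $\mu$. The first supremum is over all instances of dimensions $(n,m)$. The second is over all instances with parameter dimension $n$ and arbitrary $m$. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide positive constants that depend only on $k$ and $p$.

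The constructions below use offline randomness, to which $\mathbb P$ and $\mathbb E$ refer. Their guarantees hold at each fixed $x$. For any given $\mu$, Fubini's theorem then yields a deterministic $h$ with the corresponding failure probability or moment bound.

## III. Main results

### A. Optimality

The first theorem reduces objective function approximation to the choice of the minimizers.

**Theorem 1 (Error and regret).**

(a) The decision of a $k$-branch PCM approximator minimizes $\hat f(x,\cdot)$ globally, and $R_h(x)\le\Delta(x,\hat u(x))\le2e(x)$.

(b) For every $h\in\mathcal H_k(L)$ and $\zeta>0$, there is a $k$-branch PCM approximator of sensitivity at most $L$ such that $e\le R_h/2+\zeta$ on $X$. Its PCMs can be taken to be strongly convex quadratics with $M/\sigma\le L$. If $U$ has nonempty interior, its branches can instead be taken to be EPLSE networks.

*Proof.* Part (a) follows the argument of [3]. Each $\hat f_i(x,\cdot)$ is at least $f_i^{\rm PCM}(x,h_i(x))$, with equality at $h_i(x)$. Thus $\hat u(x)$ minimizes $\hat f(x,\cdot)$, and

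$$
f(x,\hat u(x))\le\min_u\hat f(x,u)+e(x)\le f^\star(x)+2e(x).
$$

For (b), set

$$
\beta_i(x)=f(x,h_i(x))-\tfrac12R_h(x),\qquad f_i^{\rm PCM}(x,u)=\beta_i(x)+\zeta\|u-h_i(x)\|^2,\qquad f_i^{\rm NN}=f.
$$

Then $\sigma=2\zeta$ and $M\le2\zeta L$. Up to a term in $[0,\zeta]$, the approximator equals $\max\{f,f^\star+R_h\}-R_h/2$. This function is within $R_h/2$ of $f$.

For the network realization, extend $h_i$ to $\mathbb R^n$, project it onto $U$, contract it slightly toward an interior point of $U$, and mollify. The resulting smooth map has Lipschitz constant below $L$ and takes values in a compact subset of the interior of $U$. Approximation in $C^1$ on a ball containing $X$ gives an $L$-Lipschitz network $\tilde h_i:X\to U$ arbitrarily close to $h_i$. Let the networks $\tilde\beta_i$ and $f_i^{\rm NN}$ approximate $\beta_i$ and $f$, and set

$$
f_i^{\rm PCM}(x,u)=\tilde\beta_i(x)+T\log\Big(1+2\sum_{j=1}^m\cosh\big(u_j-\tilde h_{ij}(x)\big)\Big).
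$$

This has the required log-sum-exp form with $2m+1$ terms, and its unique minimizer is $\tilde h_i(x)$. As $T$ and the network errors tend to zero, $\hat f$ converges uniformly to $\max\{f,f^\star+R_h\}-R_h/2$. ∎

Consequently, the minimax $p$-norm of the error of $k$-branch PCM approximators is exactly $E_{k,p}(n,L)/2$.

### B. Lower bound

Let $b=1/104$. The next theorem shows that with at most $n$ branches, either moderate errors are frequent or large errors cannot be too rare.

**Theorem 2 (Two-level lower bound).** Let $X\subset\mathbb R^n$ be a convex body, let $\mu$ be uniform on $X$, and let $L>0$. Call $t$ *admissible* if $bn/L\le t\le b$ and $\mu(X_{3t})\ge1/2$, and write $\Lambda=Lt/(bn)\ge1$. Consider the inequality

$$
\Lambda^{k-1}\mu\{t<R_h\le b\}+\Lambda^k\mu\{R_h>b\}\ \ge\ 40^{-k}
\qquad\text{for all }k\le n\text{ and }h\in\mathcal H_k(L). \tag{4}
$$

(a) For each admissible $t$, there is an instance with $m=n$, depending only on $X$ and $t$, that satisfies (4).

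(b) There is an instance, with $m$ depending on $X$ and $L$, that satisfies (4) for all admissible $t$ simultaneously. Its minimizer is unique and continuous in $x$.

*Proof.* See Appendix A. ∎

Theorem 2 concerns arbitrary Lipschitz maps. It therefore also covers directly predicted candidates, lifted or sequential convex programs, and unrolled solvers, whenever their $k$ outputs are $L$-Lipschitz. The instance in (b) satisfies the selection assumption of [3].

In the applications below, $X$ is the ball of radius $n$. Then $\mu(X_{3t})=(1-3t/n)^n\ge1-3t$, so every $t\in[bn/L,b]$ is admissible.

### C. Failure probability

**Theorem 3 (Optimal failure probability).** Let $d=\min(n,m)$. For every instance and all $k\ge1$ and $L,\epsilon>0$, there is a random $h\in\mathcal H_k(L)$ with independent, identically distributed components such that

$$
\mathbb P\{R_h(x)>\epsilon\}\le\Big(\frac{640\,d}{L\epsilon}\Big)^k\qquad\text{for all }x\in X. \tag{5}
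$$

If $k\le d$ and $bd/L\le\epsilon\le b$, then

$$
\Big(\frac{b\,d}{40L\epsilon}\Big)^k\le P_k(n,m,L,\epsilon)\le\Big(\frac{640\,d}{L\epsilon}\Big)^k. \tag{6}
$$

*Proof.* See Appendix B for (5), which implies the upper bound in (6). For the lower bound, apply Theorem 2(a) in dimension $d$ with $t=\epsilon$, and regard $\mathbb R^d$ as a subspace of both $\mathbb R^n$ and $\mathbb R^m$. Inequality (4) gives $\mu\{R_h>\epsilon\}\ge(40\Lambda)^{-k}$. ∎

Thus, for $k\le d$, $\epsilon\le b$, and $\delta<40^{-k}$, the least sensitivity that guarantees failure probability at most $\delta$ is within absolute constant factors of $d\,\epsilon^{-1}\delta^{-1/k}$.

### D. Relay construction

The branches in Theorem 3 are tuned to one tolerance, whereas the mean error depends on all tolerances. In the relay construction, the branches are replaced in cyclic order by increasingly accurate ones. A replacement is allowed only at parameters where another branch currently holds a good solution. That solution remains available if the replacement fails.

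**Theorem 4 (Relay theorem).** For every instance and all $k\ge1$ and $L,\tau>0$, there is a random $h\in\mathcal H_k(L)$ such that, for every $x\in X$,

$$
\mathbb P\{R_h(x)>\tau\}\le\Big(\frac{144\,n}{L\tau}\Big)^k, \tag{7}
$$

$$
\mathbb P\{R_h(x)>t\}\le\Big(\frac{5760\,n}{Lt}\Big)^{k-1}\qquad\text{for all }0<t<\tau. \tag{8}
$$

*Proof.* See Appendix C. ∎

Serving all tolerances below $\tau$ at once thus costs one branch, and this cost cannot be avoided. On the instance of Theorem 2(b), let $k\le n$ and suppose that $\mu\{R_h>b\}\le\frac12\big(bn/(40L\tau)\big)^k$. Then (4) gives

$$
\mu\{R_h>t\}\ge\tfrac12\,40^{-k}\Big(\frac{bn}{Lt}\Big)^{k-1}
$$

for every admissible $t\le\tau$. Since (4) is linear in the probabilities, the same conclusion holds on average for a random $h$.

### E. Minimax approximation theorem

**Theorem 5 (Minimax rates).** Let $k,n\ge1$, $1\le p\le\infty$, and $\eta=n/L\le1/2$. Then

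$$
E_{k,p}(n,L)\asymp
\begin{cases}
\eta^{k/(p+1)}, & k\le n\text{ and }k<p+1,\\[2pt]
\eta\,\log^{1/p}(1/\eta), & k\le n\text{ and }k=p+1,\\[2pt]
\eta, & k>n\text{ or }k>p+1,
\end{cases} \tag{9}
$$

where $\eta^{k/(p+1)}=1$ for $p=\infty$. The same rates hold if the instances are required to have a unique minimizer that is continuous in $x$.

*Proof.*

**(Step 1: upper bounds for $k\le n$.)** For $p=\infty$, use $R_h\le1$. For $p<\infty$, apply Theorem 4 with $\tau=\eta^{1/(p+1)}$. Since $R_h\le1$, integration of the tail gives

$$
\mathbb E\,R_h(x)^p\lesssim\eta^p+\eta^{k-1}\int_\eta^\tau t^{p-k}\,dt+\eta^{kp/(p+1)}.
$$

The right side has order $\eta^{kp/(p+1)}$ if $k<p+1$, order $\eta^p\log(1/\eta)$ if $k=p+1$, and order $\eta^p$ if $k>p+1$.

**(Step 2: lower bounds for $k\le n$.)** Take the instance of Theorem 2(b) on the ball of radius $n$. Then (4) holds with $t=b\eta\Lambda$ for every $\Lambda\in[1,1/\eta]$. The choice $t=b$ gives $\|R_h\|_\infty\ge b$. For $p<\infty$,

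$$
\|R_h\|_p^p\ge t^p\mu\{t<R_h\le b\}+b^p\mu\{R_h>b\}
\ge40^{-k}b^p\min\{\eta^p\Lambda^{p+1-k},\ \Lambda^{-k}\}.
$$

Taking $\Lambda=\eta^{-p/(p+1)}$ gives the order $\eta^{kp/(p+1)}$, and taking $\Lambda=1$ gives the order $\eta^p$.

Now let $k=p+1$, so that $k/4\le p/2$. If $\mu\{R_h>b\}\ge\frac12 40^{-k}\eta^{k/4}$, then

$$
\|R_h\|_p^p\gtrsim\eta^{p/2}\gtrsim\eta^p\log(1/\eta).
$$

Otherwise, the second term of (4) is at most $\frac12 40^{-k}$ whenever $\Lambda\le\eta^{-1/4}$. Hence $\mu\{R_h>t\}\gtrsim(\eta/t)^p$ for all $t\in[b\eta,b\eta^{3/4}]$. Integration against $pt^{p-1}dt$ again gives $\|R_h\|_p^p\gtrsim\eta^p\log(1/\eta)$.

**(Step 3: upper bound for $k>n$.)** The classical shifted grids are used [9]. Let $r=2/L$. Take $n+1$ cubic grids of side $2(n+1)r$, shifted by $2ri(1,\dots,1)$ for $i=0,\dots,n$. Assign to each cell that meets $X$ a minimizer at one of its points in $X$. Lemma 10 in Appendix B gives, for each grid, an $L$-Lipschitz branch that equals the assigned minimizer at points at least $r$ away from the grid hyperplanes.

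In each coordinate direction, at most one grid has a hyperplane at distance less than $r$ from $x$. Some branch therefore takes its assigned value at $x$. By (2), $R_h(x)\le8(n+1)\sqrt n/L\lesssim\eta$, since $n<k$.

**(Step 4: lower bound for $k>n$.)** Let $\rho=1/(4k^2L)$, and let $\mu$ be uniform on $X=\{x_0,\dots,x_k\}$, where $x_j=(j\rho,0,\dots,0)$. Set $U=[0,1]$ and

$$
f(x,u)=\min_j\{\|x-x_j\|+|u-j/k|\}.
$$

The unique minimizer at $x_j$ is $j/k$. Each set $h_i(X)$ has diameter at most $1/(4k)$, so it comes within $1/(4k)$ of at most one of these $k+1$ minimizers. Some $j/k$ is therefore missed by all branches, and $R_h(x_j)\ge\min\{1/(4k),\rho\}=\rho$. Thus $\|R_h\|_p\ge\rho/(k+1)\gtrsim\eta$. ∎

Apart from the logarithmic factor, each bound in Step 2 uses a single $t$, and so it already holds with $m=n$ by Theorem 2(a). For $p<\infty$, all the values of $t$ used there tend to zero as $L\to\infty$. Those lower bounds therefore also hold on any fixed convex body with its uniform distribution once $L$ is large.

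## IV. Case studies

### A. Case 1: Independently sampled branches

For a fixed training set, an ensemble trained with independent random seeds consists of independent, identically distributed maps. The same is true of $k$ samples from a generative policy. Define

$$
E^{\rm iid}_{k,p}(n,m,L)=\sup\ \inf_\nu\big(\mathbb E\|R_h\|_p^p\big)^{1/p}.
$$

The supremum is over instances of dimensions $(n,m)$, and $h_1,\dots,h_k$ are drawn independently from a distribution $\nu$ on $\mathcal H_1(L)$.

**Theorem 6 (Rates of independent branches).** For $k\ge1$, $1\le p<\infty$, and $L\ge d=\min(n,m)$,

$$
E^{\rm iid}_{k,p}(n,m,L)\asymp(d/L)^{k/(k+p)}.
$$

*Proof.* Let $\epsilon=(d/L)^{k/(k+p)}$, so that $(d/(L\epsilon))^k=\epsilon^p$. The upper bound follows from (5) and $R_h\le1$.

For the lower bound, take the instance of Theorem 2(a) in dimension $d$ with $t=b\epsilon$, so that $\Lambda^{-k}=\epsilon^p$. Let $q_v(x)=\nu\{g:\Delta(x,g(x))>v\}$. Averaging the one-branch case of (4) over $\nu$ gives

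$$
\int q_t\,d\mu+\Lambda\int q_b\,d\mu\ge\frac1{40}.
$$

By independence and Jensen's inequality, $\mathbb E\,\mu\{R_h>v\}=\int q_v^k\,d\mu\ge(\int q_v\,d\mu)^k$. Therefore

$$
\mathbb E\|R_h\|_p^p\ge80^{-k}\min\{t^p,\ b^p\Lambda^{-k}\}=80^{-k}b^p\epsilon^p. \qquad ∎
$$

For $k=1$, randomization gives no advantage. Theorems 1 and 6 thus show that the original PCM method has minimax error of order $(\min(n,m)/L)^{1/(p+1)}$ for every pair of dimensions.

### B. Case 2: Choosing the number of convex programs

Table I lists the rates for the mean error and the root-mean-square (RMS) error.

**TABLE I.** Minimax orders for $n\ge3$ and unrestricted $m$, with $\eta=n/L$.

| Branches | Mean, coordinated | Mean, independent | RMS, coordinated | RMS, independent |
|---|---|---|---|---|
| 1 | $\eta^{1/2}$ | $\eta^{1/2}$ | $\eta^{1/3}$ | $\eta^{1/3}$ |
| 2 | $\eta\log(1/\eta)$ | $\eta^{2/3}$ | $\eta^{2/3}$ | $\eta^{1/2}$ |
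| 3 | $\eta$ | $\eta^{3/4}$ | $\eta\log^{1/2}(1/\eta)$ | $\eta^{3/5}$ |
| 4 | $\eta$ | $\eta^{4/5}$ | $\eta$ | $\eta^{2/3}$ |

In general, the order $\eta$ is first attained with $\min\{n+1,\lfloor p\rfloor+2\}$ coordinated branches. A uniform guarantee therefore requires $n+1$ convex programs, whereas a guarantee in mean requires at most three. No fixed number of independent branches attains this order. The separation is consistent with the advantage of joint training over ensembles reported in [5].

## V. Conclusion

In this study, the accuracy of amortized optimization with $k$ convex programs of bounded sensitivity was determined in terms of the failure probability and all $p$-norms of the error. The PCM architecture attains the optimal rates among all methods that select from $k$ Lipschitz candidates. A single convex program incurs a square-root loss in mean error, and three coordinated programs remove it in every dimension.

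The results concern approximation power. The networks may be exponentially wide, training is not analyzed, and the constants have not been optimized. Sensitivity is imposed on each branch, so the final decision may jump when the best branch changes. The lower bound for the logarithmic factor in (9) uses a dimension $m$ that grows with $L$. Whether this factor persists for fixed $m$ remains open, as does the exact dependence of the coordinated rates on $m$ when $m<n$.

## Appendix A. Proof of Theorem 2

The proof rests on the following volume inequality. In its application, $\lambda_i$ vanishes where branch $i$ is nearly optimal.

**Lemma 7 (Volume inequality).** Let $X\subset\mathbb R^n$ be a convex body, $1\le k\le n$, and $a>0$. For $i=1,\dots,k$, let $\lambda_i:X\to[0,1]$ be Lipschitz. Suppose that there is a locally constant map $c_i:\{\lambda_i<1\}\to\mathbb R^n$ with $\|c_i(x)-x\|\le a$. Then, with $n_i=n-k+i$,

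$$
\operatorname{vol}(X_a)\le\int_X\prod_{i=1}^k\Big(\lambda_i+\frac{2a}{n_i}\|\nabla\lambda_i\|\Big)\,dx. \tag{A.1}
$$

*Proof.* Replacing $\lambda_i$ by $\delta+(1-\delta)\lambda_i$ does not change $\{\lambda_i<1\}$. By dominated convergence as $\delta\downarrow0$, it may be assumed that each $\lambda_i$ is bounded away from zero. Then $s_i=\lambda_i^{1/n_i}$ is Lipschitz. Put $c_i(x)=x$ where $\lambda_i(x)=1$, and define successive contractions toward the centers by

$$
F_0(x)=x,\qquad F_i(x)=s_i(x)F_{i-1}(x)+(1-s_i(x))c_i(x).
$$

Each $F_i(x)$ lies in $B(x,a)$.

**(Step 1: the maps $F_i$ are Lipschitz.)** Since $F_i-x=s_i(F_{i-1}-x)+v_i$ with $v_i=(1-s_i)(c_i-x)$, it suffices to consider $v_i$. If the segment $[x,x']$ lies in $\{s_i<1\}$, then $c_i$ is constant on it, and

$$
\|v_i(x)-v_i(x')\|\le(1+a\operatorname{Lip}s_i)\|x-x'\|.
$$

Otherwise, $s_i=1$ at some point of the segment. The bound $\|v_i\|\le a(1-s_i)$ then gives $\|v_i(x)\|+\|v_i(x')\|\le a(\operatorname{Lip}s_i)\|x-x'\|$.

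**(Step 2: $F_k(X)$ contains $X_a$.)** For $y\in X_a$, the map $x\mapsto y+x-F_k(x)$ sends $B(y,a)$ continuously into itself. At a fixed point, $F_k(x)=y$. The area formula now gives

$$
\operatorname{vol}(X_a)\le\int_X|\det DF_k|\,dx.
$$

**(Step 3: the Jacobian.)** Let $y_i=F_{i-1}-c_i$, so that $\|y_i\|\le2a$. Almost everywhere,

$$
DF_i=s_i\,DF_{i-1}+y_i\nabla s_i^{\top}.
$$

On $\{s_i<1\}$, this holds because $c_i$ is locally constant. On $\{s_i=1\}$, it holds because $\nabla s_i=0$ and $DF_i=DF_{i-1}$ a.e. With $S_i=s_1\cdots s_i$, it follows that

$$
DF_k=S_k\Big(I+\sum_{i=1}^k y_ig_i^{\top}\Big),\qquad g_i=\frac{\nabla s_i}{S_i}.
$$

The determinant of $I+\sum_iy_ig_i^\top$ is the sum of all principal minors of the $k\times k$ matrix $(\langle g_i,y_j\rangle)$, including the empty minor. By the Cauchy–Binet, Cauchy–Schwarz, and Hadamard bounds, the minor indexed by $J$ is at most $\prod_{i\in J}\|g_i\|\|y_i\|$ in absolute value. Moreover, $S_k^n/(S_1\cdots S_k)=\prod_is_i^{n_i-1}$ and $S_i\le s_i$. Hence

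$$
|\det DF_k|\le S_k^n\prod_i\Big(1+\frac{2a\|\nabla s_i\|}{S_i}\Big)
\le\prod_is_i^{n_i-1}\big(s_i+2a\|\nabla s_i\|\big).
$$

Since $\nabla\lambda_i=n_is_i^{n_i-1}\nabla s_i$, the last product is the integrand in (A.1). ∎

The integrand vanishes a.e. wherever some $\lambda_i$ vanishes. The zero sets of $\lambda_1,\dots,\lambda_k$ therefore cannot cover $X$ when $X_a$ has positive volume. This is a form of the Lebesgue covering theorem, and (A.1) also measures the uncovered part.

**Lemma 8.** In the setting of Theorem 2, let $t$ be admissible. Let $W\subset U$ be a nonempty closed set such that $\Delta(x,u)\ge\operatorname{dist}(u,W)$ on $X\times U$. For an $L$-Lipschitz map $g:X\to U$, put

$$
O_g=\{x\in X:\operatorname{dist}(g(x),W)<2b\}.
$$

Suppose that for every such $g$ and every connected component $C$ of $O_g$, there is a nonempty finite $6t$-separated set $Z_C$ such that

$$
x\in C\ \text{ and }\ \Delta(x,g(x))\le t\quad\Longrightarrow\quad\operatorname{dist}(x,Z_C)\le2t. \tag{A.2}
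$$

Then (4) holds.

*Proof.* Fix $h\in\mathcal H_k(L)$. The components of $O_{h_i}$ are relatively open in $X$, and there are countably many of them. Set $\lambda_i=1$ outside $O_{h_i}$. On a component $C$, set

$$
\lambda_i(x)=\max\Big\{\psi\Big(\frac{\operatorname{dist}(h_i(x),W)}b-1\Big),\ \psi\Big(\frac{\operatorname{dist}(x,Z_C)}t-2\Big)\Big\}. \tag{A.3}
$$

Since $1/t\le L/b$, this function is $(L/b)$-Lipschitz on $C$. If $x$ and $x'$ do not lie in a common component, then $[x,x']$ contains a point outside $O_{h_i}$, where the first term of (A.3) equals 1. Both $\lambda_i(x)$ and $\lambda_i(x')$ then lie in $[1-(L/b)\|x-x'\|,\,1]$. Thus $\lambda_i$ is $(L/b)$-Lipschitz on $X$.

If $x\in C$ and $\lambda_i(x)<1$, exactly one point $c_i(x)\in Z_C$ is at distance less than $3t$ from $x$. This point is locally constant in $x$, so Lemma 7 applies with $a=3t$. The factor $Q_i=\lambda_i+6t\|\nabla\lambda_i\|/n_i$ satisfies the following bounds a.e.

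- Where $\Delta(x,h_i(x))\le t$, both terms of (A.3) vanish, and $Q_i=0$.
- Where $\Delta(x,h_i(x))\le b$, the first term vanishes. Hence $\|\nabla\lambda_i\|\le1/t$ and $Q_i\le7n/n_i$.
- Everywhere, $Q_i\le1+6Lt/(bn_i)\le7\Lambda n/n_i$.

Finally, $n_1\cdots n_k\ge(n!)^{k/n}\ge(n/\mathrm e)^k$. Dividing (A.1) by $\operatorname{vol}X$ gives

$$
\frac12\le(7\mathrm e)^k\Big[\Lambda^{k-1}\mu\{t<R_h\le b\}+\Lambda^k\mu\{R_h>b\}\Big].
$$

Since $14\mathrm e<40$, inequality (4) follows. ∎

It remains to construct objectives that satisfy the hypothesis of Lemma 8.

*Proof of Theorem 2(a).* Let $Z$ be a maximal $t$-separated subset of $X$. Each ball of radius $6t$ contains at most $13^n$ points of $Z$. A greedy coloring therefore divides $Z$ into at most $13^n$ classes, each of which is $6t$-separated.

The ball $U=B(0,1/2)\subset\mathbb R^n$ contains $13^n$ points at mutual distances at least $1/26=4b$. Assign distinct points of this set to the classes. Let $w_z$ be the point assigned to the class of $z$, and define

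$$
W=\{w_z:z\in Z\},\qquad f(x,u)=\min_{z\in Z}\big\{\|u-w_z\|+(\|x-z\|-t)_+\big\}.
$$

Then (1) holds, $f^\star=0$, and $f(x,u)\ge\operatorname{dist}(u,W)$.

The open balls of radius $2b$ around the points of $W$ are disjoint. Thus $g$ maps each component $C$ of $O_g$ into the ball around a single point $w\in W$. Let $Z_C=\{z:w_z=w\}$. If $x\in C$ and $f(x,g(x))\le t$, then some $z$ satisfies $\|g(x)-w_z\|\le t\le b$ and $\|x-z\|\le2t$. The first inequality forces $w_z=w$, which proves (A.2). ∎

*Proof of Theorem 2(b).* Cover $X$ by $N$ open balls of radius $b/L$. Let $\alpha=bn/(4NL)$, and let $Z$ be a maximal $\alpha$-separated subset of $X$. With $m=|Z|$ and $U=B(0,1/2)\subset\mathbb R^m$, define

$$
\phi(y)=\big((2\alpha-\|y-z\|)_+\big)_{z\in Z},\qquad\gamma(y)=\frac{\phi(y)}{2\|\phi(y)\|}.
$$

The map $\gamma:X\to U$ is continuous. If $\|y-y'\|\ge4\alpha$, then $\gamma(y)$ and $\gamma(y')$ are orthogonal, so their distance is $1/\sqrt2>6b$. Set

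$$
W=\gamma(X),\qquad f(x,u)=\min_{y\in X}\big\{\|x-y\|+\|u-\gamma(y)\|\big\}.
$$

Again (1) holds, $f^\star=0$, and $f(x,u)\ge\operatorname{dist}(u,W)$. The unique minimizer of $f(x,\cdot)$ is $\gamma(x)$.

Call $y\in X$ a *label* of $x$ if $\|g(x)-\gamma(y)\|<2b$. Every point of $O_g$ has a label. If $x$ and $x'$ lie in a common ball of the cover, their labels satisfy $\|\gamma(y)-\gamma(y')\|<6b$, and hence $\|y-y'\|<4\alpha$.

Let $C$ be a component of $O_g$. By connectedness, any two points of $C$ are joined by a chain in $C$ with at most $N$ steps, each of which stays in one ball of the cover. All labels of points of $C$ therefore lie within $4N\alpha=bn/L$ of one fixed label $y_C$.

Let $t$ be admissible. If $x\in C$ and $f(x,g(x))\le t$, then $x$ has a label within distance $t$ of $x$. Thus $\|x-y_C\|\le t+bn/L\le2t$, and (A.2) holds with $Z_C=\{y_C\}$. ∎

## Appendix B. Proof of the upper bound in Theorem 3

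The first lemma is the random threshold argument of [17], [18], restated for general scores.

**Lemma 9 (Stable selection).** Let $\epsilon>0$, and let $\varphi_j:X\to[0,\infty)$ be finitely many 2-Lipschitz functions with $\min_j\varphi_j\equiv0$. Suppose that at each point at most $N$ of them have value at most $2\epsilon$. Then there is a random index map $j(\cdot)$ with $\varphi_{j(x)}(x)\le\epsilon$ on $X$ such that, for all $x\in X$ and $\rho>0$,

$$
\mathbb P\{j(\cdot)\text{ is not constant on }X\cap B(x,\rho)\}\le\frac{4\rho(1+\log N)}\epsilon.
$$

*Proof.* Draw $\vartheta$ uniformly from $[0,\epsilon]$, and independently draw a uniformly random order of the indices. Let $j(x)$ be the first index with $\varphi_j(x)\le\vartheta$.

Fix $x$. The bound is trivial unless $4\rho<\epsilon$, which is now assumed. Let $K(v)=\#\{j:\varphi_j(x)\le v\}$. Consider the first index with $\varphi_j(x)\le\vartheta+2\rho$. If this index also satisfies $\varphi_j(x)\le\vartheta-2\rho$, it is selected throughout the ball. Given $\vartheta\ge2\rho$, the probability of failure is therefore at most

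$$
1-\frac{K(\vartheta-2\rho)}{K(\vartheta+2\rho)}\le\log K(\vartheta+2\rho)-\log K(\vartheta-2\rho).
$$

The integral of the right side over $[2\rho,\epsilon]$ is at most $\int_{\epsilon-2\rho}^{\epsilon+2\rho}\log K(v)\,dv\le4\rho\log N$. The event $\vartheta<2\rho$ has probability $2\rho/\epsilon$, and the claim follows. ∎

For a finite partition of $X$, the *depth* $\operatorname{dep}(x)$ is the distance from $x$ to the union of the other cells. It is 1-Lipschitz on each cell. If $x$ and $x'$ lie in different cells, both depths are at most $\|x-x'\|$, so the depth is 1-Lipschitz on all of $X$. For a partition with one cell, the depth is the constant $+\infty$.

**Lemma 10.** Let $v:X\to\mathbb R^m$ be constant on each cell, with $\|v\|\le V$, and let $r>0$. Then $\psi(\operatorname{dep}/r)\,v$ is $(2V/r)$-Lipschitz. In particular, every cellwise constant map $X\to U$ agrees on $\{\operatorname{dep}\ge r\}$ with a $(2/r)$-Lipschitz map $X\to U$.

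*Proof.* The first claim is immediate for two points in one cell. For points in different cells, each of the two values has norm at most $V\|x-x'\|/r$. For the second claim, fix $u_0\in U$ and replace the cellwise constant map $u(\cdot)$ by $u_0+\psi(\operatorname{dep}/r)(u(\cdot)-u_0)$. ∎

The next two lemmas construct a single branch, first by discretizing $X$ and then by discretizing $U$.

**Lemma 11.** For all $\epsilon,r>0$, there are a random $(2/r)$-Lipschitz map $g:X\to U$ and a random $(1/r)$-Lipschitz function $G$ on $X$, possibly the constant $+\infty$, such that for all $x\in X$ and $q\ge0$,

$$
G(x)\ge0\ \Longrightarrow\ \Delta(x,g(x))\le\epsilon,\qquad
\mathbb P\{G(x)<q\}\le\frac{48\,n(q+1)r}\epsilon.
$$

*Proof.* Let $Z$ be a maximal $(\epsilon/4)$-separated subset of $X$. Apply Lemma 9 with tolerance $\epsilon/4$ to the scores $(\|x-z\|-\epsilon/4)_+$, $z\in Z$. One may take $N=7^n$.

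The selected point $z(x)$ is within $\epsilon/2$ of $x$, so (2) gives $\Delta(x,u_{z(x)})\le\epsilon$. Partition $X$ by the value of $z(x)$. Let $g$ be obtained from $x\mapsto u_{z(x)}$ by Lemma 10, and put $G=\operatorname{dep}/r-1$. If $G(x)<q$, then $z(\cdot)$ is not constant on $X\cap B(x,(q+1)r)$. The probability bound follows from $16(1+n\log7)\le48n$. ∎

**Lemma 12.** For all $\epsilon,L>0$, there is a random $L$-Lipschitz map $g:X\to U$ such that $\mathbb P\{\Delta(x,g(x))>\epsilon\}\le640m/(L\epsilon)$ for all $x\in X$.

*Proof.* A chaining argument is used. Choose $J\ge1$ with $8^{-J}\le\epsilon/2$. Build a tree of nonempty compact sets with root $U$ such that nodes of level $l$ have diameter at most $8^{-l}$, and each node of level below $J$ is the union of at most $33^m$ children. The children of a level-$l$ node are its intersections with the balls of radius $8^{-l}/16$ centered at a maximal $(8^{-l}/16)$-separated subset. For each node $A$, fix $u_A\in A$ and write $f_A(x)=\min_{u\in A}f(x,u)$.

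At each node $A$ of level $l-1$, apply Lemma 9 independently to the scores $f_{A'}-f_A$ of its children $A'$, with tolerance $\epsilon_l=2^{-l-1}\epsilon$. Following these selections gives a path $U=A_0(x),A_1(x),\dots,A_J(x)$ with

$$
\Delta(x,u_{A_J(x)})\le\sum_{l=1}^J\epsilon_l+8^{-J}\le\epsilon.
$$

Let $\operatorname{dep}_l$ be the depth in the partition of $X$ by the node $A_l(x)$, and let $r_l=16\cdot4^{-l}/L$. With $\Pi_U$ denoting the projection onto $U$, define

$$
g(x)=\Pi_U\Big(u_U+\sum_{l=1}^J\psi\big(\operatorname{dep}_l(x)/r_l\big)\big(u_{A_l(x)}-u_{A_{l-1}(x)}\big)\Big).
$$

By Lemma 10, its Lipschitz constant is at most $\sum_l2\cdot8^{1-l}/r_l\le L$.

Suppose that, for every $l$, the selection at the node $A_{l-1}(x)$ is constant on $X\cap B(x,r_l)$. Since the radii decrease, $\operatorname{dep}_l(x)\ge r_l$ for every $l$, and the sum telescopes to $g(x)=u_{A_J(x)}$. The selection at a node is independent of the selections that lead to it. Since $1+m\log33\le5m$, the supposition fails with probability at most

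$$
\sum_{l=1}^J\frac{20\,m\,r_l}{\epsilon_l}\le\frac{640\,m}{L\epsilon}. \qquad ∎
$$

*Proof of (5).* If $n\le m$, use Lemma 11 with $r=2/L$ and $q=0$. Otherwise, use Lemma 12. In either case, one branch fails with probability at most $640d/(L\epsilon)$. Taking $k$ independent copies proves (5). ∎

## Appendix C. Proof of Theorem 4

*Proof.* Let $r=3/L$. For $k=1$, inequality (7) follows from Lemma 11, and (8) is trivial. Assume that $k\ge2$.

**(Step 1: construction.)** Put $\epsilon_j=2^{1-j}\tau$, and choose $J\ge2$ with $\epsilon_J\le n/L$. The indices $s=1,\dots,Jk$ are called *trials*, and trial $s$ belongs to *round* $j(s)=\lceil s/k\rceil$. Draw independent pairs $(g_s,G_s)$ from Lemma 11, with tolerance $\epsilon_{j(s)}$ and the common value $r$.

Trial $s>k$ is a proposed replacement for trial $s-k$. Its *window* $I_s=\{s-k+1,\dots,s-1\}$ contains the latest trial of each other branch. Define

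$$
\Phi_s=2J\quad(s\le k),\qquad
\Phi_s=\min\Big\{\Phi_{s-k},\ \max_{v\in I_s}\min(\Phi_v,G_v)\Big\}-1\quad(s>k), \tag{C.1}
$$

and let $w_s=\psi(\Phi_s+1)$. Every $\Phi_s$ is $(1/r)$-Lipschitz. For $s>k$, the inequality $w_s(x)>0$ means that $\Phi_s(x)>-1$. Hence

$$
w_s(x)>0\ \Longrightarrow\ w_{s-k}(x)=1,\ \text{ and some }v\in I_s\text{ has }w_v(x)=1\text{ and }G_v(x)>0. \tag{C.2}
$$

The branches are

$$
h_i=g_i+\sum_{j=1}^{J-1}w_{i+jk}\,\big(g_{i+jk}-g_{i+(j-1)k}\big),\qquad i=1,\dots,k.
$$

By (C.2), the sequence $w_i(x),w_{i+k}(x),\dots$ consists of ones, then at most one fractional value, and then zeros. Thus $h_i(x)$ is a convex combination of at most two of the points $g_s(x)$, and it belongs to $U$.

**(Step 2: sensitivity.)** Fix $x,x'\in X$, and let $\delta=\|x-x'\|/r$. If the weights are held at their values at $x$, changing the argument of the maps $g_s$ from $x$ to $x'$ changes $h_i$ by at most $2\delta$. Since $\operatorname{diam}U\le1$, changing the weights then adds at most

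$$
\sum_j|w_{i+jk}(x')-w_{i+jk}(x)|.
$$

Because of their form, one of the two weight sequences dominates the other term by term. By symmetry, suppose that it is the sequence at $x'$. The sum is then at most

$$
\sum_j\big[\psi(\Phi_{i+jk}(x)+1+\delta)-\psi(\Phi_{i+jk}(x)+1)\big].
$$

Since $\Phi_s\le\Phi_{s-k}-1$, the intervals $\{y:0<\Phi_{i+jk}(x)+1+y<1\}$ are disjoint for different $j$. The last sum is the length of the part of $[0,\delta]$ that they cover, so it is at most $\delta$. Therefore $h_i$ is Lipschitz with constant $3/r=L$, regardless of the number of rounds.

**(Step 3: a good trial survives.)** Fix $x$, and suppress it from the notation. Let $s^*$ be the last trial with positive weight. Then $s^*\ge k$.

If $s^*>k$, take $v\in I_{s^*}$ as in (C.2). Then $w_v=1$, and all later trials of the same branch have weight zero because $v+k>s^*$. That branch takes the value $g_v(x)$. Since $G_v>0$, it follows that $R_h\le\epsilon_{j(v)}\le\tau$.

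If $s^*=k$, then $h_i=g_i$ at $x$ for every $i$. Consequently, $R_h>\tau$ is possible only if $G_1,\dots,G_k$ are all negative. This event has probability at most $(48nr/\tau)^k$, which proves (7).

If $2\le j\le J$ and $\Phi_{jk}\ge0$, then $s^*\ge jk$, and the surviving trial satisfies $v>(j-1)k$. Hence

$$
\Phi_{jk}\ge0\ \Longrightarrow\ R_h\le\epsilon_j. \tag{C.3}
$$

**(Step 4: progress of the relay.)** Fix $2\le j\le J$. Call a trial $s\le jk$ *deep* if

$$
G_s\ge2\big(j-j(s)+1\big).
$$

It is claimed that $\Phi_{jk}\ge0$ if every window $I_s$ with $k<s\le jk$ contains a deep trial.

Under this assumption, let $\pi(s)$ be the first deep trial after $s-k$. Then $\pi(s)\in I_s$, and $\pi$ is nondecreasing. Define

$$
\ell_s=0\quad(s\le k),\qquad\ell_s=\ell_{\pi(s)}+1\quad(k<s\le jk).
$$

By induction, $\ell$ is nondecreasing. Moreover, $\ell_s\le\ell_{s-k}+2$ for $s>k$. Indeed, if $\pi(s)\le k$, then $\ell_s=1$. Otherwise, $\pi(\pi(s))$ is a deep trial before $\pi(s)$, so $\pi(\pi(s))\le s-k$ by the choice of $\pi(s)$. These two properties of $\ell$ imply

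$$
\ell_{jk}-\ell_s\le2\big(j-j(s)+1\big)\qquad(s\le jk). \tag{C.4}
$$

Next, $\Phi_s\ge\ell_{jk}-\ell_s$ is shown by induction on $s\le jk$. For $s\le k$, this follows from (C.4) and $\Phi_s=2J$. For $s>k$, each of $\Phi_{s-k}$, $\Phi_{\pi(s)}$, and $G_{\pi(s)}$ is at least $\ell_{jk}-\ell_{\pi(s)}$. For the first two, this follows from the induction hypothesis and the monotonicity of $\ell$. For the third, it follows from (C.4), because $\pi(s)$ is deep. By (C.1),

$$
\Phi_s\ge\ell_{jk}-\ell_{\pi(s)}-1=\ell_{jk}-\ell_s.
$$

The case $s=jk$ proves the claim.

**(Step 5: probability of an interruption.)** Let $\theta=48nr/\epsilon_j=144n/(L\epsilon_j)$. By Lemma 11, a trial of round $j-i$ fails to be deep with probability at most $\theta a_i$, where $a_i=(2i+3)2^{-i}$. The sequence $a_i$ is decreasing, and $\sum_{i\ge0}a_i=10$.

If $s$ belongs to round $j-i$, its window consists of $k-1$ independent trials from that round or the preceding one. The window contains no deep trial with probability at most $(\theta a_i)^{k-1}$. Each round contributes at most $k$ windows. Step 4, implication (C.3), and a union bound give

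$$
\mathbb P\{R_h(x)>\epsilon_j\}\le k\sum_{i\ge0}(\theta a_i)^{k-1}\le k(10\theta)^{k-1}\le(20\theta)^{k-1}.
$$

For $\epsilon_J\le t<\tau$, choose $j\ge2$ with $\epsilon_j\le t<2\epsilon_j$. Then $20\theta\le5760n/(Lt)$, which proves (8). For $t<\epsilon_J\le n/L$, the right side of (8) exceeds one. ∎
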